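\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\op}{\textup{op}}
\newcommand{\an}[1]{\langle #1\rangle}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}

\title{Sampling Approximately Low-Rank Ising Models:\\ A Short Proof by Rounding and Rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

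\begin{abstract}
Koehler, Lee, and Risteski showed how to sample from an Ising model, and to approximate its partition function, when the spectrum of the interaction matrix fits in a unit interval apart from a few outliers. We give a short proof of their theorem at full strength: outliers of both signs are allowed, and the sampler has polylogarithmic dependence on the accuracy.

Completing a square shows that the model is dominated pointwise by a small family of high-temperature models. Choosing one of these at random gives a sample with an unbiased weight. Averaging the weights estimates the partition function, and accepting in proportion to the weight samples from the model. The proof needs no Hubbard--Stratonovich transform, nonconvex optimization, simulated tempering, or Markov chain decomposition. Its only non-elementary input is the Poincar\'e inequality for models without outliers, on which the original proof also relies.
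\end{abstract}

\section{Introduction}
Given a symmetric matrix $J\in\R^{n\times n}$ and a field $h\in\R^n$, the \emph{Ising model} gives each $\si\in\{\pm1\}^n$ the probability
\[
p_{J,h}(\si)=\frac{w_{J,h}(\si)}{Z_{J,h}},\qquad
w_{J,h}(\si)=\exp\Big(\frac12\an{\si,J\si}+\an{h,\si}\Big),\qquad
Z_{J,h}=\sum_\si w_{J,h}(\si).
\]
The two basic algorithmic questions are how to sample from $p_{J,h}$ and how to estimate the \emph{partition function} $Z_{J,h}$. Both are intractable in general \citep{SS12}. Both are easy when $0\preceq J\preceq I$, because Glauber dynamics then mixes rapidly \citep{EKZ22,AJKPV21}. As the Curie--Weiss model shows, one larger eigenvalue is enough to make that chain exponentially slow.

\citet{KLR22} proved that both problems nevertheless remain tractable when there are a few outlying eigenvalues. Their theorem covers Hopfield networks, Ising models on expanders, and posteriors of low-dimensional clustering models. Its proof has three main parts. Positive outliers are turned into a Gaussian integral by the Hubbard--Stratonovich transform, and the integral is truncated and cut into small cells. Negative outliers are traded for an external field, which is found using a convergence theorem for nonconvex stochastic gradient descent. Finally, to sample with polylogarithmic dependence on the error, they design a simulated tempering chain and bound its spectral gap by a Markov chain decomposition theorem and Cheeger's inequality.

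Later work has revisited parts of this argument. \citet{KLV24} discretized the Hubbard--Stratonovich integral into a finite mixture that approximates the density multiplicatively. \citet{MRR26}, working with diffusion models, replaced the integral by an envelope of tangent planes followed by rejection sampling. Their method applies to low-dimensional convex tilts, the analogue of positive outliers, and their running time is polynomial in the inverse error. For negative outliers there are now mixing results under additional structure or with weaker dependence on the outliers \citep{AKV24,MS25}, as well as a mixing criterion in terms of the entrywise hyperbolic tangent of $J$ \citep{GSZ26}. We know of no earlier proof of the full theorem other than the original one.

In this paper we give a short proof. We keep from \citet{KLR22} the spectral splitting, the search over a grid, and the use of a fixed point and Jensen's inequality for the negative part. For the positive part we use tangent planes, as do \citet{MRR26}. The savings come from three observations. (1) One identity handles outliers of both signs, and the grid can be the integer lattice, with no truncation or discretization error to estimate. (2) The variational problem for the negative part is strongly convex, so a contraction estimate solves it. (3) The normalizing constants of the proposals need not be known accurately: unbiased estimates with controlled moments suffice. The last observation lets one experiment serve for both counting and sampling, and removes the tempering chain altogether.

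\subsection{Main results}
Let $c\in(1,\infty]$. Suppose that $J$ has $d_+$ eigenvalues greater than $1-1/c$, and let $-\lambda_1,\dots,-\lambda_{d_-}$ be its negative eigenvalues. Define
\begin{equation}\label{e:params}
\tau=c(\lambda_1+\dots+\lambda_{d_-}),\qquad L=n(2+\|J\|_\op),\qquad
K=2\Big(\frac{322L}{d_+}\Big)^{d_+/2}e^{\tau/2}.
\end{equation}
The middle factor of $K$ is $1$ if $d_+=0$. As in the original statement, $c=\infty$ is allowed when $J\succeq0$, and then $\tau=0$. Running times count operations on real numbers.

\begin{thm}\label{t:main}
For $J$ as above, any $h\in\R^n$, and any $\ep\in(0,1)$, there are randomized algorithms for the following tasks.
\begin{enumerate}
\item Output a number that lies in $[e^{-\ep}Z_{J,h},e^{\ep}Z_{J,h}]$ with probability at least $1-e^{-n}$, in time $K\poly(L,\tau)/\ep^2$.
\item Output a sample whose law is within total variation distance $\ep$ of $p_{J,h}$, in time $K\poly(L,\tau,\log(2/\ep))$.
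\end{enumerate}
\end{thm}

Since $K\poly(L,\tau)\le L^{O(d_++1)}e^{O(\tau)}$, these times are at most
\[
(\|J\|_\op n)^{O(d_++1)}e^{O(\tau)}/\ep^2
\qquad\text{and}\qquad
\big(\|J\|_\op n\log(1/\ep)\big)^{O(d_++1)}e^{O(\tau)},
\]
where, as usual, each factor in a base is read as being at least $2$. These are the bounds of \citet[Theorem 1.1]{KLR22}. The form above is slightly stronger; Section~\ref{s:apps} gives a consequence.

\section{Overview of techniques}
We first collect what we need about models without outliers, and then explain how the outliers are handled. The complete argument is in Appendices~\ref{a:notation}--\ref{a:sampling}.

\subsection{Technical toolkit}\label{s:toolkit}
\paragraph{Ising models without outliers.}
Apart from textbook facts, the following is the only result we use without proof.

\begin{thm}[{\citealp[Theorem 1]{EKZ22}}]\label{t:ekz}
Let $0\preceq A\prec I$, $g\in\R^n$, and $\si\sim p_{A,g}$. Then every $f:\{\pm1\}^n\to\R$ satisfies
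\[
(1-\|A\|_\op)\Var f(\si)\le\sum_{i=1}^n\E\Var\big(f(\si)\mid(\si_j)_{j\ne i}\big).
\]
\end{thm}

It has two well-known consequences.

\begin{cor}\label{c:bulk}
Let $0\preceq A\preceq I$ and $g\in\R^n$.
\begin{enumerate}
\item If $\|A\|_\op\le1-1/c$ with $c<\infty$, the covariance matrix of $p_{A,g}$ is at most $cI$.
\item One can sample from $p_{A,g}$ within total variation distance $\eta$ in time $\poly(n,\log(2/\eta))$.
\end{enumerate}
\end{cor}
\begin{proof}
For (1), take $f(\si)=\an{v,\si}$, whose $i$th conditional variance is at most $v_i^2$.

For (2), let $A'=(1-1/n)A$. Glauber dynamics for $p_{A',g}$ resamples a uniformly chosen spin given the others. Its kernel is an average of orthogonal projections, hence positive semidefinite, and Theorem~\ref{t:ekz} says that its spectral gap is at least $1/n^2$. Start it at a maximizer of $\an{g,\si}$, which has probability at least $(2\sqrt e)^{-n}$. After $t$ steps the total variation error is at most $(2\sqrt e)^{n/2}e^{-t/n^2}$. To pass from $A'$ to $A$, accept the sample with probability $\exp((\an{\si,A\si}-n)/(2n))\in[e^{-1/2},1]$, making at most $O(\log(2/\eta))$ attempts.
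\end{proof}

From now on we analyze our algorithms as if these samples were exact. If an algorithm draws at most $q$ of them, take $\eta=\delta/q$ and couple the draws one at a time. The actual and ideal runs then agree except with probability $\delta$, which we call the \emph{coupling error}.

\paragraph{Unbiased annealing.}
The next estimator is that of \citet{Jar97} and \citet{Neal01}, with one independent sample at each temperature.

\begin{lem}\label{l:anneal}
Let $0\preceq A\preceq I$, $g\in\R^n$, and let $k\ge2$ be an integer. From $(kn)^2$ samples of the kind in Corollary~\ref{c:bulk}, one can compute $\wh Z_{A,g}>0$ with
$\E\wh Z_{A,g}=Z_{A,g}$ and $\E\wh Z_{A,g}^k\le2Z_{A,g}^k$.
\end{lem}
\begin{proof}
Let $N=(kn)^2$, draw $\si^{(j)}\sim p_{jA/N,g}$ independently for $0\le j<N$, and put
\[
S=\frac1{2N}\sum_{j=0}^{N-1}\an{\si^{(j)},A\si^{(j)}},\qquad
\wh Z_{A,g}=e^SZ_{0,g}=e^S\prod_{i=1}^n2\cosh g_i.
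\]
The product $\E e^S=\prod_jZ_{(j+1)A/N,g}/Z_{jA/N,g}$ telescopes, which gives the mean. Also, $S$ is a sum of $N$ independent terms in $[0,n/(2N)]$. Hoeffding's lemma and Jensen's inequality therefore give
$\E e^{kS}\le e^{k\E S+k^2n^2/(32N)}\le2(\E e^S)^k$.
\end{proof}

\subsection{Proof overview}
Write $w,p,Z$ for $w_{J,h},p_{J,h},Z_{J,h}$.

\paragraph{Warmup: one positive spike.}
Suppose $J=xx^\top$. For an integer $y$, let
\[
w_y(\si)=w(\si)\,e^{-(\an{x,\si}-y)^2/2}.
\]
The quadratic terms cancel, so $w_y$ is proportional to a product measure $p_y$, and its total mass $Z_y$ is explicit. Since $w_y\le w$, we have $Z_y\le Z$. On the slab where $\an{x,\si}$ rounds to $y$ we have $w\le\sqrt e\,w_y$, and therefore $p\le\sqrt e\,p_y$. So we can guess the slab uniformly at random, propose from $p_y$, and correct by rejection. The coarseness of the grid affects the acceptance rate but introduces no bias.

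\paragraph{Negative spikes.}
A term $-\frac12\|B\si\|^2$ in the exponent is cancelled in the same way, by a factor $e^{\|B\si-u\|^2/2}$. This factor is at least $1$, so no slabs are needed, but it increases the total mass of the proposal. By Jensen's inequality the increase is small if $u$ is close to the mean of $B\si$ under the proposal. We find such a $u$ by repeatedly moving it a little toward that mean.

\paragraph{The general case.}
In general the proposals are Ising models without outliers, and their masses are unknown. Fixed estimates of the masses would leave a bias of the order of the estimation error. We instead draw a fresh unbiased estimate in every trial. Bias then arises only when the resulting acceptance probability exceeds $1$, and the $k$th moment bound in Lemma~\ref{l:anneal} makes it exponentially small in $k$. Placing an unbiased estimate in an acceptance step is the idea behind pseudo-marginal methods \citep{AR09}; for recent uses of random weights in rejection sampling, see \citet{CCDR26} and \citet{DLSS26}.

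\section{Applications}\label{s:apps}
The applications in \citet{KLR22} follow from Theorem~\ref{t:main} as before. The explicit form of $K$ gives a little more.

\paragraph{A sublinear number of outliers.}
The original bound beats enumeration when $d_+=o(n/\log n)$, and its authors ask whether the logarithm is necessary. It is not when $\|J\|_\op=O(1)$. In that case $\log K=O(1+d_+\log(en/d_+)+\tau)$, so for fixed $\ep$ both algorithms run in time $e^{o(n)}$ whenever $d_+=o(n)$ and $\tau=o(n)$.

\paragraph{Hopfield networks with a growing number of patterns.}
Let $J=\frac\beta n\sum_{v=1}^m\eta_v\eta_v^\top$, where $\beta>0$ is fixed and the $m\le n$ patterns $\eta_v\in\{\pm1\}^n$ are independent and uniform. Then $J\succeq0$ has rank at most $m$, and $\|J\|_\op=O(1)$ with high probability by the standard norm bound for random sign matrices. Taking $c=\infty$ gives subexponential-time sampling and counting for all $m=o(n)$.

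\appendix
\section*{Overview of Appendix}
Appendix~\ref{a:notation} defines the proposals, and Appendix~\ref{a:dom} shows that they dominate the model. Appendices~\ref{a:Z} and~\ref{a:sampling} deduce the two parts of Theorem~\ref{t:main}.

\section{Notation and definitions}\label{a:notation}
\paragraph{Decomposing $J$.}
Let $d=d_+$. Grouping the eigenvalues of $J$ into those in $[0,1-1/c]$, those above, and those below gives
\[
J=A+X^\top X-B^\top B,\qquad 0\preceq A\preceq(1-1/c)I,\qquad X\in\R^{d\times n},\quad B\in\R^{d_-\times n}.
\]
Here $\Tr(B^\top B)=\sum_i\lambda_i$, and $\|X\si\|^2,\|B\si\|^2\le n\|J\|_\op\le L-1$ on the hypercube. If $d$ or $d_-$ is zero, the corresponding vectors lie in $\R^0=\{0\}$.

\paragraph{The grid.}
For $x\in\R^d$, let $[x]$ be the result of rounding each coordinate toward zero. Then $\|x-[x]\|^2\le d$, and $[X\si]$ always belongs to
\[
Y=\{y\in\mathbb Z^d:\|y\|^2\le L\}.
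\]
This set can be listed, coordinate by coordinate, in time $|Y|\poly(L)$. If $d=0$ it is a single point. Otherwise its points have $\ell_1$ norm at most $b=\lfloor\sqrt{dL}\rfloor\ge d$, so
$|Y|\le2^d\binom{b+d}{d}\le(4eb/d)^d\le(16e^2L/d)^{d/2}$. Since $16e^3<322$, in both cases
\begin{equation}\label{e:K}
|Y|\,e^{(d+\tau+1)/2}\le K.
\end{equation}

\paragraph{The proposals.}
For $y\in Y$ and $u\in\R^{d_-}$, define
\begin{equation}\label{e:square}
w_{y,u}(\si)=w(\si)\exp\Big(\frac12\|B\si-u\|^2-\frac12\|X\si-y\|^2\Big).
\end{equation}
Let $Z_{y,u}=\sum_\si w_{y,u}(\si)$ and $p_{y,u}=w_{y,u}/Z_{y,u}$, and write $\E_{y,u}$ and $\Cov_{y,u}$ for mean and covariance under $p_{y,u}$. Expanding the squares gives
\[
w_{y,u}=e^{(\|u\|^2-\|y\|^2)/2}\,w_{A,g},\qquad\text{where }g=h+X^\top y-B^\top u.
\]
Thus Corollary~\ref{c:bulk} applies to $p_{y,u}=p_{A,g}$, and Lemma~\ref{l:anneal}, after multiplication by this known constant, estimates $Z_{y,u}$.

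\section{Dominating the model using a variational argument}\label{a:dom}
Call $u$ \emph{balanced} for $y$ if $\|u-\E_{y,u}B\si\|\le1$. We show that a balanced vector gives a good proposal, adapting the Jensen argument of \citet{KLR22}, and then that one is easy to find.

\begin{lem}\label{l:dom}
If $u$ is balanced for $y$, then $p(\si)\le e^{(d+\tau+1)/2}p_{y,u}(\si)$ for every $\si$ with $[X\si]=y$.
\end{lem}
\begin{proof}
By Corollary~\ref{c:bulk}(1), or trivially if $d_-=0$,
\[
\E_{y,u}\|B\si-u\|^2=\Tr\Cov_{y,u}(B\si)+\|u-\E_{y,u}B\si\|^2\le\tau+1.
\]
Hence \eqref{e:square} and Jensen's inequality give
\[
\frac{Z}{Z_{y,u}}=\E_{y,u}\frac{w(\si)}{w_{y,u}(\si)}\ge\E_{y,u}e^{-\|B\si-u\|^2/2}\ge e^{-(\tau+1)/2}.
\]
If $[X\si]=y$, then \eqref{e:square} also gives $w(\si)/w_{y,u}(\si)\le e^{d/2}$. Divide this bound by the previous one.
\end{proof}

\begin{lem}\label{l:balance}
Given $y\in Y$ and $\delta\in(0,1)$, one can find a balanced vector for $y$ with probability at least $1-\delta$, using $\poly(L,\log(2/\delta))$ samples and operations.
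\end{lem}
\begin{proof}
Let $r(u)=u-\E_{y,u}B\si$. Since $p_{y,u}(\si)\propto p_{y,0}(\si)e^{-\an{u,B\si}}$, the Jacobian of $r$ is $I+\Cov_{y,u}(B\si)$, which lies between $I$ and $LI$. Starting from $u_0=0$, take $T=\lceil L\log(2\sqrt L)\rceil$ steps
\[
u_{t+1}=u_t-\frac1L\big(r(u_t)+e_t\big),
\]
where $e_t$ is the error made by replacing $\E_{y,u_t}B\si$ with an average over $\lceil8nL^3\log(2nT/\delta)\rceil$ fresh samples. Hoeffding's inequality, with a union bound over coordinates and steps, shows that with probability at least $1-\delta$ we have $\|e_t\|\le1/(2L)$ for all $t$.

Let $H_t$ be the average Jacobian on the segment from $u_t$ to $u_{t+1}$, so that $I\preceq H_t\preceq LI$. Then
\[
r(u_{t+1})=\Big(I-\frac{H_t}L\Big)r(u_t)-\frac{H_t}Le_t,
\qquad\text{so}\qquad
\|r(u_{t+1})\|\le\Big(1-\frac1L\Big)\|r(u_t)\|+\frac1{2L}.
\]
As $\|r(0)\|\le\sqrt L$, it follows that $\|r(u_T)\|\le e^{-T/L}\sqrt L+\frac12\le1$.
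\end{proof}

\begin{rem}
The map $r$ is the gradient of $u\mapsto\log Z_{y,u}$. Up to an additive constant and the substitution $u=B\mu$, this is the functional $G(\mu)$ that \citet{KLR22} treat by nonconvex methods. The Jacobian above shows that it is strongly convex in $u$.
\end{rem}

\section{Estimating the partition function}\label{a:Z}
Both algorithms begin with the same \emph{preprocessing}: apply Lemma~\ref{l:balance} to each $y\in Y$ with failure probability $\delta/|Y|$. Except with probability $\delta$, every resulting vector $u_y$ is balanced. Fix such vectors, and abbreviate $w_{y,u_y},p_{y,u_y},Z_{y,u_y}$ to $w_y,p_y,Z_y$. Both algorithms then repeat the following experiment.

\begin{alg}[Weighted sample, with integer parameter $k\ge2$]\label{alg:weighted}\leavevmode
\begin{enumerate}
\item Choose $y\in Y$ uniformly and draw $\si\sim p_y$.
\item Using fresh samples, compute the estimate $\wh Z_y$ of $Z_y$ from Lemma~\ref{l:anneal} with parameter $k$.
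\item Return $\si$ and the weight $W=|Y|\,\one\{[X\si]=y\}\,\wh Z_y\,w(\si)/w_y(\si)$.
\end{enumerate}
\end{alg}

\begin{lem}\label{l:weight}
For every $s\in\{\pm1\}^n$ we have $\E[W\one\{\si=s\}]=w(s)$. Moreover, $\E W^k\le2K^{k-1}Z^k$.
\end{lem}
\begin{proof}
Write $W=ZV\xi$, where
\[
V=|Y|\,\one\{[X\si]=y\}\frac{p(\si)}{p_y(\si)},\qquad \xi=\frac{\wh Z_y}{Z_y}.
\]
Exactly one $y\in Y$ equals $[Xs]$, so $\E[V\one\{\si=s\}]=p(s)$ and $\E V=1$. Lemma~\ref{l:dom} and \eqref{e:K} give $V\le K$, and hence $\E V^k\le K^{k-1}$. Conditionally on $(y,\si)$, Lemma~\ref{l:anneal} says that $\xi$ has mean $1$ and $k$th moment at most $2$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(1)]
With $k=2$ we have $\E W=Z$ and $\Var W\le2KZ^2$. By Chebyshev's inequality, the average of $\lceil32K/\ep^2\rceil$ independent weights is within $\ep Z/2$ of $Z$ with probability at least $3/4$. By Hoeffding's inequality, the median $\wh Z$ of $O(\log(2/\delta))$ such averages satisfies
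\begin{equation}\label{e:median}
\Pr\big(|\wh Z-Z|\le\ep Z/2\big)\ge1-\delta.
\end{equation}
On this event $e^{-\ep}Z\le\wh Z\le e^\ep Z$. Taking $\delta=e^{-n}/3$ covers the preprocessing, \eqref{e:median}, and the coupling error.

The algorithm uses $q=K\poly(L)/\ep^2$ samples and operations, since $\log|Y|=O(L)$. We may assume $\ep\ge2^{-n}$, as otherwise summing over the hypercube is fast enough. Then $\log(q/\delta)=O(L+\tau)$, so each sample costs $\poly(L,\tau)$ by Corollary~\ref{c:bulk}(2).
\end{proof}

\section{Sampling}\label{a:sampling}
To turn weights into acceptance probabilities, we only need to know $Z$ within a constant factor.

\begin{alg}[Sampling]\label{alg:sample}
Let $\delta=\ep/5$ and $k=2+\lceil\log_2(1/\delta)\rceil$.
\begin{enumerate}
\item Run the preprocessing. Compute $\wh Z$ as in \eqref{e:median}, with $1$ in place of $\ep$, and set $M=4K\wh Z$.
\item Repeat $\lceil8K\log(1/\delta)\rceil$ times: draw $(\si,W)$ from Algorithm~\ref{alg:weighted} with parameter $k$, draw $U$ uniformly from $[0,1]$, and if $UM<W$, stop and return $\si$.
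\item If no trial was accepted, return an arbitrary point.
\end{enumerate}
\end{alg}

\begin{proof}[Proof of Theorem~\ref{t:main}(2)]
Except with probability $2\delta$, step 1 produces balanced vectors and $2KZ\le M\le6KZ$. Fix such an outcome. A single trial returns $s$ with probability $a(s)Z/M$, where
\[
a(s)=\frac1Z\,\E\big[\min(W,M)\one\{\si=s\}\big].
\]
By Lemma~\ref{l:weight} we have $a(s)\le p(s)$, and the total mass $\alpha=\sum_sa(s)$ satisfies
\[
1-\alpha=\frac{\E(W-M)_+}{Z}\le\frac{\E W^k}{ZM^{k-1}}\le2^{2-k}\le\delta.
\]
Given that some trial is accepted, the output has law $a/\alpha$. Both this law and $p$ dominate $a$, so their total variation distance is at most $1-\alpha\le\delta$. Each trial is accepted with probability $\alpha Z/M\ge1/(8K)$, so step 3 is reached with probability at most $\delta$. Together with the coupling error, the total error is at most $5\delta=\ep$.

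The algorithm uses $q=K\poly(L,\log(2/\ep))$ samples and operations. Since $\log(q/\delta)=O(L+\tau+\log(2/\ep))$, Corollary~\ref{c:bulk}(2) gives the claimed running time.
\end{proof}

\end{document}
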